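# Exact Calculus Rules at Every Point for Generically Shifted Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mapping composed of locally Lipschitzian components and smooth operations, in which each nonsmooth component, except possibly the innermost one, has its own shift of argument. For a residual set of shifts, Clarke's chain rule is proved to be an equality at all points simultaneously. The same holds for almost every shift if the generalized Jacobians of the shifted components coincide with their Demyanov sets. This covers convex, concave and piecewise affine components, and the hypothesis cannot be dropped. For convex $g,h$ on $\mathbb R^n$ and almost every $a$, the generalized gradient of $g-h(\cdot-a)$ equals the Rubinov difference everywhere. The corresponding statement for the Demyanov difference is true if and only if $n\le3$. A converse of the Lagrange multiplier rule is obtained for almost every right-hand side, at points where the equality constraints are metrically regular.

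## 1. Introduction

The calculus rules for Clarke's generalized gradient $\partial f$ are inclusions [2]. For $|x|-|x|$ at the origin, the sum rule returns $[-2,2]$ instead of $\{0\}$. Quasidifferential calculus provides finer estimates through two differences of convex sets, due to Demyanov and to Rubinov and Akhundov [3, 14]. If $f=g-h$ with $g,h$ convex, then

$$\partial g(x)\mathbin{\dot-}\partial h(x)\subset\partial f(x)\subset\partial g(x)\mathbin{\ddot-}\partial h(x)\subset\partial g(x)-\partial h(x).\tag{1.1}$$

Gao [6] based Lagrange multiplier rules on both differences and discussed their calculation for polytopes. This leaves the question of how much such computable estimates lose.

Three kinds of answers are known.

The first imposes a condition at a given point. Examples are Clarke regularity [2], the kink qualification of Griewank and Walther [7], and the criterion of Tian and So [17] for piecewise affine functions.

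The second gives exactness at almost every point, as in the work of Bolte and Pauwels [1]. Stationary points of nonsmooth problems, however, often lie in the excluded null set. Lee, Park and Aiken [10] obtain Clarke subgradients at all points for certain neural networks, by differentiating also with respect to the biases.

The third perturbs the data to achieve transversality. This works for semialgebraic data (Drusvyatskiy, Ioffe and Lewis [4]) and for convex bodies under rigid motions (Schneider [16]). It is not available for shifts of general convex functions: Theorem 4.2 gives a pair that is transversal for no shift at all.

We show that exactness does not need transversality. The shifts are fixed parameters, differentiation is with respect to $x$ only, and one exceptional set of shifts serves for all $x$. For arbitrary locally Lipschitzian components, Clarke's chain rule is exact outside a meager set of shifts. Outside a null set, the reverse inclusion holds with the Demyanov sets of the shifted components in place of their generalized Jacobians. For compositions of smooth, convex, concave and piecewise affine mappings, the rule is exact outside countably many Lipschitz hypersurfaces. To our knowledge, exactness at every point for almost every shift is new even for the difference of two arbitrary convex functions.

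Sec. 2 collects definitions and auxiliary facts. The chain rules are proved in Sec. 3. In Sec. 4 we determine which inclusions in (1.1) become equalities for almost every shift. Sec. 5 deals with Lagrange multipliers.

## 2. Preliminaries

Let $G:\mathbb R^m\to\mathbb R^k$ be locally Lipschitzian. Its generalized Jac, written $\partial G(z)$, is the convex hull of the limits of $DG(z')$ as $z'\to z$ through points of differentiability. It is nonempty, compact and upper semicontinuous in $z$ [2]. For matrices we put $\langle\Lambda,M\rangle=\operatorname{tr}(\Lambda^TM)$.

For a convex compact set $U$, let $U_d$ be the face on which $\langle\cdot,d\rangle$ is maximal. The Demyanov and Rubinov differences are

$$U\mathbin{\dot-}V=\operatorname{cl\,co}\bigcup\{U_d-V_d\mid U_d,\ V_d\text{ are singletons}\},\qquad U\mathbin{\ddot-}V=\operatorname{cl\,co}\bigcup_{d\ne0}(U_d-V_d).$$

A *tangent mapping* of $G$ at $z$ is a locally uniform limit of the mappings $\zeta\mapsto[G(z+t_i\zeta)-G(z)]/t_i$, where $t_i\downarrow0$. The *Demyanov set* of $G$ at $z$ is

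$$\partial_DG(z)=\operatorname{cl\,co}\{DH(\zeta)\mid H\text{ is a tangent mapping of }G\text{ at }z,\ DH(\zeta)\text{ exists}\}.$$

If $G$ is directionally differentiable at $z$, its only tangent mapping is $G'(z;\cdot)$, and $\partial_DG(z)=\partial[G'(z;\cdot)](0)$. Thus, for a quasidifferentiable locally Lipschitzian function,

$$\partial_DG(z)=\underline\partial G(z)\mathbin{\dot-}(-\overline\partial G(z));$$

see [6, (2.5)]. For general real-valued $G$, the set $\partial_DG(z)$ is the subdifferential of Michel and Penot [11], but we shall not use this.

**Definition 2.1.** $G$ *is called Demyanov regular if* $\partial_DG(z)=\partial G(z)$ *for all* $z$.

Continuously differentiable mappings have this property. So do convex functions and, more generally, Clarke regular functions, since $G'(z;\cdot)$ is then the support function of $\partial G(z)$. The property passes from $G$ to $-G$. Piecewise affine mappings also have it, since they coincide near $z$ with $G(z)+G'(z;\cdot-z)$.

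For an open ball $B$, a matrix $\Lambda$ and a number $\alpha$, we say that a locally Lipschitzian mapping $\Psi$ *satisfies* $(B,\Lambda,\alpha)$ if $\langle\Lambda,D\Psi\rangle\le\alpha$ almost everywhere in $B$.

**Lemma 2.1.** *Let $\Psi_i,\Psi$ be locally Lipschitzian.*

(a) *If $\Psi_i\to\Psi$ locally uniformly, then the mean of $D\Psi_i$ over any ball tends to the mean of $D\Psi$. If every $\Psi_i$ satisfies $(B,\Lambda,\alpha)$, so does $\Psi$.*

(b) *If $D\Psi(y)$ exists, it is the limit of the means of $D\Psi$ over shrinking balls centered at $y$. If $\Psi$ satisfies $(B,\Lambda,\alpha)$, then $\langle\Lambda,P\rangle\le\alpha$ for all $y\in B$ and $P\in\partial\Psi(y)$.*

(c) $\partial_D\Psi(y)\subset\partial\Psi(y)$.

*Proof.* By the Gauss formula, the integral of $D\Psi$ over a ball is a boundary integral of $\Psi$. Together with Lebesgue's differentiation theorem, this gives (a).

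Applying (a) to the rescalings of $\Psi$ at $y$ gives the first assertion of (b). Hence the inequality holds at every point of differentiability in $B$, and the second assertion follows.

For (c), suppose that $\langle\Lambda,\cdot\rangle<\alpha$ on $\partial\Psi(y)$. Then $\Psi$ satisfies $(B,\Lambda,\alpha)$ for a small ball $B$ around $y$. By (a) and (b), all derivatives of its tangent mappings obey the same bound. ■

Part (b) contains the known fact that null sets may be ignored in the definition of $\partial\Psi$ [18].

We need two classical facts about a closed set $E\subset\mathbb R^N$. The first is the strong density theorem [9, 15]: for almost every $b\in E$,

$$|R\setminus E|/|R|\to0\tag{2.1}$$

as the diameter of a box $R\ni b$ with sides parallel to the axes tends to zero.

The second concerns the contingent cone $K_E(b)$, which consists of the limits of $(b_i-b)/t_i$ with $b_i\in E$ and $t_i\downarrow0$; see [15]. A *Lipschitz hypersurface* is the graph of a Lipschitz function on a hyperplane.

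**Lemma 2.2.** *The points $b\in E$ with $K_E(b)\ne\mathbb R^N$ are covered by countably many Lipschitz hypersurfaces.*

*Proof.* For such a point there are an open circular cone $C$ with rational data and a rational $r>0$ such that $E$ misses $b+C$ within distance $r$ of $b$. Fix $C$ and $r$, and take the corresponding points in a ball of diameter less than $r$. No two of them have their difference in $C$. Hence they lie on a Lipschitz graph over the hyperplane orthogonal to the axis of $C$. ■

## 3. Exact Chain Rules

Let $F,G_1,\dots,G_q$ be locally Lipschitzian and $S_1,\dots,S_{q+1}$ continuously differentiable mappings between Euclidean spaces. Given a shift $b=(b_1,\dots,b_q)\in\mathbb R^N$, define $\Phi_b$ on $\mathbb R^n$ by

$$\begin{aligned}
&u_0=F(x),\\
&z_l=S_l(u_0,\dots,u_{l-1})+b_l,\qquad u_l=G_l(z_l)\qquad(l=1,\dots,q),\\
&\Phi_b(x)=S_{q+1}(u_0,\dots,u_q).
\end{aligned}\tag{3.1}$$

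The innermost mapping $F$ is not shifted and may be the identity.

Let $J(u;M)$, with $M=(M_0,\dots,M_q)$, be the matrix obtained by applying the classical chain rule to (3.1), writing $M_0$ for $DF(x)$ and $M_l$ for $DG_l(z_l)$. It is continuous in $(u,M)$. It is affine in each $M_l$ separately, since no product in the chain rule contains $M_l$ twice. Put

$$\mathcal C_b(x)=\operatorname{co}\{J(u;M)\mid M_0\in\partial F(x),\ M_l\in\partial G_l(z_l),\ l=1,\dots,q\}.$$

Define $\mathcal D_b(x)$ in the same way, with $\partial_DG_l(z_l)$ in place of $\partial G_l(z_l)$ for $l=1,\dots,q$.

**Theorem 3.1.** *For every scheme* (3.1) *the following statements hold.*

(i) *For every $b$ outside a meager set,*
$$\partial\Phi_b(x)=\mathcal C_b(x),\quad\forall x\in\mathbb R^n.\tag{3.2}$$

(ii) *For every $b$ outside a set of measure zero,*
$$\mathcal D_b(x)\subset\partial\Phi_b(x)\subset\mathcal C_b(x),\quad\forall x\in\mathbb R^n.$$
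*In particular,* (3.2) *holds for almost every $b$ if $G_1,\dots,G_q$ are Demyanov regular.*

(iii) *If $F,G_1,\dots,G_q$ are directionally differentiable and $F$ is Demyanov regular, then the exceptional set in* (ii) *can be taken to be a countable union of Lipschitz hypersurfaces.*

*Proof.* **Step 1: the upper inclusion.** The inclusion $\partial\Phi_b(x)\subset\mathcal C_b(x)$ is the usual chain rule and holds for all $b$. To see this, suppose that $\langle\Lambda,\cdot\rangle<\alpha$ on $\mathcal C_b(x)$, and mollify $F,G_1,\dots,G_q$. By upper semicontinuity, the derivatives of the mollified mappings near $x,z_1,\dots,z_q$ are close to the corresponding generalized Jacobians. So the smoothed outputs satisfy $(B,\Lambda,\alpha)$ on a fixed ball $B\ni x$, once the mollification radius is small. Lemma 2.1 gives $\langle\Lambda,\cdot\rangle\le\alpha$ on $\partial\Phi_b(x)$.

**Step 2: countably many tests.** For each triple $(B,\Lambda,\alpha)$ with rational data, put

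$$E=E(B,\Lambda,\alpha)=\{b\mid\Phi_b\text{ satisfies }(B,\Lambda,\alpha)\}.$$

This set is closed by Lemma 2.1(a). If a matrix $A$ is not in $\partial\Phi_b(x)$, then separation and upper semicontinuity give a rational triple with $x\in B$, $b\in E$ and $\langle\Lambda,A\rangle>\alpha$.

It is therefore enough to fix one triple and to remove a small subset of $E$ so that, for all remaining $b\in E$, all $x\in B$ and all matrices $M$ in question,

$$\langle\Lambda,J(u;M)\rangle\le\alpha.\tag{3.3}$$

By continuity and separate affinity, it suffices to verify (3.3) when each $M_l$ ranges over a set whose closed convex hull is the required one.

The shifts can be used to prescribe the arguments of the $G_l$, an idea also used in [10]. Given $y$ and $z'=(z'_1,\dots,z'_q)$, put

$$u'_0=F(y),\qquad u'_l=G_l(z'_l),\qquad b_l(y,z')=z'_l-S_l(u'_0,\dots,u'_{l-1}).$$

With input $y$ and shift $b(y,z')$, the scheme produces exactly the arguments $z'$. For fixed $y$, the mapping $z'\mapsto b(y,z')$ is a triangular shear, so it is a bijection preserving Lebesgue measure. Also $b(x,z)=b$, and for $(y,z')$ near $(x,z)$,

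$$|b_l(y,z')-b_l|\le C\Big(|y-x|+\sum_{j\le l}|z'_j-z_j|\Big).\tag{3.4}$$

Suppose that $y\in B$, that $b(y,z')\in E$, and that the derivatives below exist. Then the classical chain rule and Lemma 2.1(b) give

$$\big\langle\Lambda,J(u';DF(y),DG_1(z'_1),\dots,DG_q(z'_q))\big\rangle\le\alpha.\tag{3.5}$$

**Step 3: proof of (i).** Remove the boundary of $E$, which is nowhere dense. This is a category argument of the kind introduced by Fort [5]. If $b$ is an interior point of $E$, then (3.4) shows that (3.5) holds for all points of differentiability $y,z'_1,\dots,z'_q$ near $x,z_1,\dots,z_q$. Passing to the limit gives (3.3) for all limits of derivatives, as required.

**Step 4: proof of (ii).** Remove the points of $E$ at which (2.1) fails. Let $M_0=\lim DF(y_i)$ with $y_i\to x$. For each $l$, let $H_l$ be a tangent mapping of $G_l$ at $z_l$, obtained along a sequence $t^l_i\downarrow0$. Passing to subsequences successively, starting with $l=q$, we may assume that

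$$|y_i-x|\le t^1_i\le t^2_i\le\dots\le t^q_i.$$

Fix arbitrary balls $Q_1,\dots,Q_q$ and put $Q^i=\prod_l(z_l+t^l_iQ_l)$.

By (3.4), the mapping $z'\mapsto b(y_i,z')$ sends $Q^i$ into a box $R_i$ centered at $b$, whose sides in the $l$-th group of coordinates have length $C't^l_i$. The ratio $|R_i|/|Q^i|$ does not depend on $i$. Since the mapping preserves measure, (2.1) shows that $b(y_i,z')\in E$ for all $z'\in Q^i$ outside a subset of relative measure $o(1)$.

Hence (3.5), with $y=y_i$, holds on $Q^i$ outside a subset of relative measure $o(1)$. Its left-hand side is uniformly bounded on $Q^i$. It changes by $o(1)$, uniformly, if $u'$ and $DF(y_i)$ are replaced by $u$ and $M_0$. Averaging over the product $Q^i$ and using separate affinity, we obtain

$$\langle\Lambda,J(u;M_0,\overline M{}^i_1,\dots,\overline M{}^i_q)\rangle\le\alpha+o(1),$$

where $\overline M{}^i_l$ is the mean of $DG_l$ over $z_l+t^l_iQ_l$.

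By Lemma 2.1(a), $\overline M{}^i_l$ tends to the mean of $DH_l$ over $Q_l$. Now shrink each $Q_l$ to a point $\zeta_l$ at which $H_l$ is differentiable. Lemma 2.1(b) gives (3.3) with $M_l=DH_l(\zeta_l)$. This proves (ii).

**Step 5: proof of (iii).** By Lemma 2.2, we may assume that $K_E(b)=\mathbb R^N$. Let $\widehat\Phi_\beta$ be the output of the scheme with shift $\beta$ in which $F$, $G_l$ and $S_l$ are replaced by $F'(x;\cdot)$, $G'_l(z_l;\cdot)$ and the derivatives of $S_l$ at $u$.

For any $\beta$, there are $t_i\downarrow0$ and $\beta_i\to\beta$ with $b+t_i\beta_i\in E$. By induction on $l$,

$$\frac{\Phi_{b+t_i\beta_i}(x+t_iv)-\Phi_b(x)}{t_i}\to\widehat\Phi_\beta(v)$$

locally uniformly in $v$. Lemma 2.1 therefore gives $\langle\Lambda,D\widehat\Phi_\beta(v)\rangle\le\alpha$ for every $\beta$ and every point of differentiability $v$.

Take arbitrary points of differentiability $v$ of $F'(x;\cdot)$ and $\zeta_l$ of $G'_l(z_l;\cdot)$. As in Step 2, choose $\beta$ so that the new scheme with input $v$ produces the arguments $\zeta_l$. Then $D\widehat\Phi_\beta(v)=J(u;M)$, where the $M_l$ are the derivatives at these points. Thus (3.3) holds for $M_0\in\partial_DF(x)=\partial F(x)$ and $M_l\in\partial_DG_l(z_l)$. ■

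Statement (i) has a nonconvex counterpart. Let $\widehat\partial$ and $\partial_L$ denote the Fréchet and the limiting subdifferential [13].

**Theorem 3.2.** *Let $g:\mathbb R^m\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ be locally Lipschitzian, and let $\Phi_b=g(F(\cdot)+b)$. For every $b$ outside a meager set,*

$$\partial_L\Phi_b(x)=\bigcup_{w\in\partial_Lg(F(x)+b)}\partial_L\langle w,F\rangle(x),\quad\forall x\in\mathbb R^n.$$

*Proof.* The inclusion "$\subset$" holds for all $b$ [13, Th. 10.49].

We use the following standard stability property. If continuous functions $\varphi_i$ converge to $\varphi$ locally uniformly and $p\in\partial_L\varphi(x)$, then there are $y_i\to x$ and $p_i\in\widehat\partial\varphi_i(y_i)$ with $p_i\to p$. For $p\in\widehat\partial\varphi(x)$, choose a smooth $\theta$ with $\nabla\theta(x)=p$ such that $\varphi-\theta$ has a strict local minimum at $x$, and minimize $\varphi_i-\theta$ near $x$. A diagonal argument gives the general case.

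For a rational open ball $W\subset\mathbb R^n\times\mathbb R^n$, let $O_W$ be the set of $b$ for which the graph of $\widehat\partial\Phi_b$ meets $W$. It is open by the stability property. Remove the boundaries of all these sets.

Let $w\in\partial_Lg(F(x)+b)$ and $p\in\partial_L\langle w,F\rangle(x)$. Choose $z_i\to F(x)+b$ and $w_i\in\widehat\partial g(z_i)$ with $w_i\to w$. By stability, there are $y_i\to x$ and $p_i\in\widehat\partial\langle w_i,F\rangle(y_i)$ with $p_i\to p$. Then $b_i=z_i-F(y_i)\to b$. Since $F$ is locally Lipschitzian, $p_i\in\widehat\partial\Phi_{b_i}(y_i)$.

So, for every $W\ni(x,p)$, the point $b$ lies in the closure of $O_W$, and hence in $O_W$. This means that $p\in\partial_L\Phi_b(x)$. ■

The Demyanov sets in Theorem 3.1(ii) cannot be replaced by generalized Jacobians, even for differences of convex functions.

**Example 3.1.** Let $K\subset\mathbb R$ be closed and nowhere dense, with $|\mathbb R\setminus K|<\infty$. Put

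$$G(z_1,z_2)=\min\{\operatorname{dist}(z_1,K)^2,\ \operatorname{dist}(z_2,\mathbb Z)\},\qquad\Phi_a(x)=G(x_1,x_2)+G(x_2-a_2,\,x_1-a_1).$$

The function $G$ is a minimum of two differences of convex functions, and so is itself such a difference. At a point of $K\times\mathbb Z$ its gradients accumulate only at $0$ and $\pm e_2$. Both $\pm e_2$ occur because $K$ is nowhere dense. Hence $\partial G=[-1,1]e_2$ there, while $\partial_DG=\{0\}$.

Since $|\mathbb R\setminus K|<\infty$, for almost every $a$ there are integers $i,j$ with $a_1+i\in K$ and $j-a_2\in K$. At $\bar x=(a_1+i,j)$, the sum rule gives $[-1,1]^2$.

At $\bar x+\xi$, however, the first term has gradient $O(|\xi|)$ unless $|\xi_2|\le\xi_1^2$. The second has gradient $O(|\xi|)$ unless $|\xi_1|\le\xi_2^2$. These two inequalities are incompatible for $0<|\xi|<1$, so

$$\partial\Phi_a(\bar x)\subset\operatorname{co}\{\pm e_1,\pm e_2\}.$$

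Thus (3.2) fails for almost every shift, although it holds for a residual set of shifts.

## 4. The Demyanov and Rubinov Differences

In this section $g,h:\mathbb R^n\to\mathbb R$ are convex and $f_a=g-h(\cdot-a)$.

**Theorem 4.1.** *For every $a$ outside a countable union of Lipschitz hypersurfaces,*

$$\partial f_a(x)=\partial g(x)\mathbin{\ddot-}\partial h(x-a)=\partial g(x)-\partial h(x-a),\quad\forall x\in\mathbb R^n.$$

*Proof.* Apply Theorem 3.1(iii) with $F(x)=(x,g(x))$, $G_1=h$ and $z_1=x-a$. It gives the equality of the first and the third set.

The second set lies between them by (1.1). Indeed, suppose that $g$ and $h(\cdot-a)$ are differentiable at $x+t_id_i$, where $t_i\downarrow0$ and $d_i\to d\ne0$. By monotonicity, the limits of their gradients lie in $(\partial g(x))_d$ and $(\partial h(x-a))_d$. By Lemma 2.1(b), such points suffice to compute $\partial f_a(x)$. ■

The first inclusion in (1.1) behaves differently. Let $\operatorname{lin}U$ denote the linear span of $U-U$. We call $U$ and $V$ *transversal* if $\operatorname{lin}U\cap\operatorname{lin}V=\{0\}$.

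For transversal convex compact sets, $U\mathbin{\dot-}V=U-V$. Indeed, the restrictions of $\langle\cdot,d\rangle$ to $\operatorname{lin}U$ and $\operatorname{lin}V$ can then be prescribed independently. So any pair of exposed points of $U$ and $V$ is exposed by one vector $d$. Finally, each set is the closed convex hull of its exposed points.

The next lemma uses the parametrization of Zajíček [19]. We write "d.c." for "difference of convex functions".

**Lemma 4.1.** *Split the coordinates as $x=(x',x'')\in\mathbb R^{n-k}\times\mathbb R^k$, where $k\ge1$. There is a countable family of mappings $\phi:\mathbb R^{n-k}\to\mathbb R^k$ with d.c. components that has the following property. If $\operatorname{lin}\partial g(x)$ projects bijectively onto $\mathbb R^k$, then some $\phi$ in the family satisfies $\phi(x')=x''$ and is differentiable at $x'$, and the normal space of its graph at $x$ is $\operatorname{lin}\partial g(x)$.*

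*Proof.* Put $m_s(y')=\inf_{y''}[g(y',y'')-\langle s,y''\rangle]$. Take all mappings with components

$$\phi_i=(m_r-m_{r+\delta e_i})/\delta,$$

where $r\in\mathbb Q^k$ and $\delta>0$ is rational, and the convex functions involved are finite.

Let $x$ be as in the statement. For $s$ in the projection of $\partial g(x)$, there is a unique $p(s)$ with $(p(s),s)\in\partial g(x)$. The subgradient inequality shows that $m_s$ is finite, that $m_s(x')=g(x)-\langle s,x''\rangle$, and that $\partial m_s(x')=\{p(s)\}$.

The projection of $\partial g(x)$ has interior points, so we can choose $r$ and all $r+\delta e_i$ in it. Then $\phi(x')=x''$ and $\phi$ is differentiable at $x'$. The normals

$$(-\nabla\phi_i(x'),e_i)=\delta^{-1}\big[(p(r+\delta e_i),r+\delta e_i)-(p(r),r)\big]$$

form a basis of $\operatorname{lin}\partial g(x)$. ■

**Theorem 4.2.** (a) *If $n\le3$, then for almost every $a$ the sets $\partial g(x)$ and $\partial h(x-a)$ are transversal for all $x$. For these $a$, all four sets in* (1.1)*, written for $f_a$, coincide at every point.*

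(b) *If $n\ge4$, there are convex $g,h$ such that, for every $a$, transversality fails at some point $x$ with*
$$\partial g(x)\mathbin{\dot-}\partial h(x-a)\ne\partial g(x)-\partial h(x-a).$$
*For almost every $a$, the Demyanov difference at that point is strictly smaller than $\partial f_a(x)$.*

*Proof.* (a) Suppose that transversality fails at $x$, and let $k,l\ge1$ be the dimensions of the two sets. By Lemma 4.1, $a$ is a value of one of countably many locally Lipschitzian mappings

$$(s,t)\mapsto\Gamma_1(s)-\Gamma_2(t),\qquad\mathbb R^{n-k}\times\mathbb R^{n-l}\to\mathbb R^n,$$

where $\Gamma_1,\Gamma_2$ parametrize graphs. The value is taken at a point of differentiability at which the range of the derivative is

$$(\operatorname{lin}\partial g(x))^\perp+(\operatorname{lin}\partial h(x-a))^\perp\ne\mathbb R^n.$$

If $k+l\ge n$, the domain has dimension at most $n$, and such values form a null set by the area formula.

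There remains the case $n=3$, $k=l=1$. The two lines $\operatorname{lin}\partial g(x)$ and $\operatorname{lin}\partial h(x-a)$ then coincide, so we can use the same splitting for $g$ and $h$. We obtain d.c. functions $\phi,\chi$ on $\mathbb R^2$, from countable families, with

$$a''=\phi(x')-\chi(x'-a'),\qquad\nabla\phi(x')=\nabla\chi(x'-a').$$

Thus $a''$ is a critical value of $\phi-\chi(\cdot-a')$.

By the theorem of Landis, proved in full by Pavlica and Zajíček [12], the values of a d.c. function on $\mathbb R^2$ at points where its derivative is zero form a null set. For fixed $\phi,\chi$, the set of the above $a$ is a continuous image of a Borel set, and so is measurable. Fubini's theorem shows that it is null.

(b) It suffices to treat $n=4$, since further variables can be ignored. We use sums of Cantor sets, as in [8].

Let $C=\{\sum_{j\ge1}\varepsilon_j8^{-j}\mid\varepsilon_j\in\{0,1\}\}\subset[0,1/7]$. Then $C+2C+4C=[0,1]$. The set $C$ is null and has $2^{j-1}$ gaps of length $\frac67\,8^{-j}$ for each $j\ge1$. So the square roots of the gap lengths have a finite sum.

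For $c\in C$, let $\kappa(c)$ be the sum of $2|I|^{1/2}$ over the gaps $I$ to the left of $c$, and put $T=\kappa(1/7)$. The intervals $(\kappa(c_-),\kappa(c_+))$ corresponding to the gaps $(c_-,c_+)$ are disjoint and fill $[0,T]$ up to a null set. Let $Z$ be the complement in $\mathbb R$ of these intervals and their translates by $T\mathbb Z$. Put

$$\psi(s)=\int_0^s\operatorname{dist}(t,Z)\,dt.$$

The integral over the interval corresponding to a gap $I$ equals $|I|$. Hence

$$\psi(\kappa(c))=c,\qquad\psi'(\kappa(c))=0,\qquad\psi(s+T)=\psi(s)+1/7.$$

It follows that every real number is a critical value of

$$\phi(x')=\psi(x_1)+2\psi(x_2)+4\psi(x_3),\qquad x'\in\mathbb R^3.$$

Since $\nabla\phi$ is Lipschitzian with constant $4$, the functions

$$g(x)=|x_4-\phi(x')|+2|x'|^2,\qquad h(x)=|x_4|$$

are convex. Given $a$, choose a critical point $x'$ with $\phi(x')=a_4$, and put $x=(x',a_4)$. Then

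$$\partial g(x)=(4x',0)+[-1,1]e_4,\qquad\partial h(x-a)=[-1,1]e_4.$$

Their Demyanov difference is the point $(4x',0)$, while their Minkowski difference is a segment of length $4$. The last assertion follows from Theorem 4.1. ■

## 5. Lagrange Multipliers

We first compare the sets that appear in the multiplier rules of [6].

**Corollary 5.1.** *Let $\varphi_i(x)=g_i(x-a_i)-k_i(x-c_i)$, $i=0,\dots,r$, where $g_i,k_i$ are convex on $\mathbb R^n$. For $(a,c)$ outside a countable union of Lipschitz hypersurfaces, the equalities*

$$\partial\Big(\sum_i\lambda_i\varphi_i\Big)(x)=\sum_i\lambda_i\big(\partial g_i(x-a_i)\mathbin{\ddot-}\partial k_i(x-c_i)\big)=\sum_i\lambda_i\big(\partial g_i(x-a_i)-\partial k_i(x-c_i)\big)$$

*hold for all $x\in\mathbb R^n$ and all $\lambda\in\mathbb R^{r+1}$.*

*Proof.* By Theorem 3.1(iii), the generalized Jacobian of $\varphi=(\varphi_0,\dots,\varphi_r)$ is the product of the sets $\partial g_i(x-a_i)-\partial k_i(x-c_i)$. Moreover, $\partial(\lambda^T\varphi)(x)=\lambda^T\partial\varphi(x)$ [2, Th. 2.6.6]. This gives the equality of the first and the third set. Taking $\lambda=e_i$ and using (1.1) identifies the Rubinov differences. ■

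For such data, a multiplier condition written with Rubinov differences says exactly that the Lagrangian is Clarke stationary.

We next prove a converse of the multiplier rule in which only the right-hand sides are perturbed. Let $f_1,\dots,f_m$ and $h=(h_1,\dots,h_p)$ be locally Lipschitzian, and put

$$\Omega_b=\{x\mid f_i(x)\le b_i,\ i=1,\dots,m;\ \ h_j(x)=b_{m+j},\ j=1,\dots,p\}.$$

Let $I(x)$ be the set of active inequalities.

A vector $v$ is a Clarke tangent to $\Omega_b$ at $x$ if, for every $\varepsilon>0$, we have $\operatorname{dist}(y+tv,\Omega_b)\le\varepsilon t$ for all $y\in\Omega_b$ near $x$ and all small $t>0$. The Clarke normal cone $N_{\Omega_b}(x)$ is the polar of the cone of these vectors.

The mapping $h$ is metrically regular at $x$ if there is a constant $\gamma$ with $\operatorname{dist}(y,h^{-1}(c))\le\gamma|h(y)-c|$ for $(y,c)$ near $(x,h(x))$. This condition is void when $p=0$.

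**Theorem 5.1.** *For almost every $b\in\mathbb R^{m+p}$, the following statements hold at every $x\in\Omega_b$.*

(a) *If $h$ is metrically regular at $x$, then for all $\lambda_i\ge0$ and $\mu_j\in\mathbb R$,*
$$\sum_{i\in I(x)}\lambda_i\,\partial_Df_i(x)+\sum_{j=1}^p\mu_j\,\partial_Dh_j(x)\subset N_{\Omega_b}(x).$$

(b) *Suppose that all $f_i,h_j$ are Demyanov regular, and that*
$$0\in\sum_{i\in I(x)}\lambda_i\partial f_i(x)+\sum_{j=1}^p\mu_j\partial h_j(x),\quad\lambda_i\ge0,$$
*implies $(\lambda,\mu)=0$. Then $N_{\Omega_b}(x)$ is the closed convex cone generated by the sets $\partial f_i(x)$, $i\in I(x)$, and $\pm\partial h_j(x)$, $j=1,\dots,p$.*

*Proof.* For a ball $B$, a vector $w$ and numbers $\varepsilon,t_0>0$, all with rational data, let $E$ be the set of $b$ such that

$$\operatorname{dist}(y+tw,\Omega_b)\le\varepsilon t,\quad\forall y\in\Omega_b\cap B,\ 0<t<t_0.\tag{5.1}$$

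Remove from each $E$ the null set of its points that are not density points of $\operatorname{cl}E$. At every remaining $b\in E$ we have $\operatorname{dist}(c,E)=o(|c-b|)$ as $c\to b$.

(a) Let $v$ be a Clarke tangent at $x$, and let $\varepsilon>0$ be rational. Choose a rational $w$ with $|w-v|<\varepsilon/2$, and then $B\ni x$ and $t_0$ such that $b\in E$. Let $\varphi$ be an active $f_i$ or one of the functions $\pm h_j$, with Lipschitz constant $L$ near $x$. Let $H$ be a tangent mapping of $\varphi$ at $x$, obtained along $t_k\downarrow0$.

Fix $\zeta\in\mathbb R^n$ and $s,\eta>0$, and put $y_k=x+t_k\zeta$. Define $c^k\in\mathbb R^{m+p}$ by

$$c^k_i=f_i(y_k)+\eta t_k\ \ (i\in I(x)),\qquad c^k_i=b_i\ \ (i\le m,\ i\notin I(x)),\qquad c^k_{m+j}=h_j(y_k).$$

Since $|c^k-b|=O(t_k)$, there are $b^k\in E$ with $|b^k-c^k|=o(t_k)$. Metric regularity gives points $y'_k=y_k+o(t_k)$ with $h_j(y'_k)=b^k_{m+j}$ for all $j$. The slack $\eta t_k$ ensures that $y'_k\in\Omega_{b^k}\cap B$ for large $k$.

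By (5.1) for $b^k$, the point $y'_k+st_kw$ lies within distance $\varepsilon st_k$ of $\Omega_{b^k}$. On that set, $\varphi\le\varphi(y_k)+\eta t_k+o(t_k)$. Therefore

$$\varphi(y_k+st_kw)-\varphi(y_k)\le\eta t_k+L\varepsilon st_k+o(t_k).$$

Dividing by $t_k$ and letting first $k\to\infty$ and then $\eta\to0$, we get $H(\zeta+sw)-H(\zeta)\le L\varepsilon s$.

Hence every $\xi\in\partial_D\varphi(x)$ satisfies $\langle\xi,w\rangle\le L\varepsilon$, and so $\langle\xi,v\rangle\le2L\varepsilon$. As $\varepsilon$ and $v$ are arbitrary, $\xi\in N_{\Omega_b}(x)$. The convexity of this cone completes the proof of (a).

(b) The stated qualification implies the metric regularity of $h$ at $x$ and the inclusion of $N_{\Omega_b}(x)$ in the indicated cone. Both facts are standard [13, Th. 9.43 and Cor. 10.50]. The reverse inclusion follows from (a). ■

Consider an objective $f_0$ that is locally Lipschitzian. For almost every right-hand side, a Kuhn–Tucker point in the Demyanov form of [6, (2.10)] at which $h$ is metrically regular is thus stationary for the feasible set itself:

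$$0\in\partial f_0(x)+N_{\Omega_b}(x).$$

Some right-hand sides must be excluded. For the constraint $-|x|\le0$ on $\mathbb R$, the normal cone at $0$ is trivial, while the Demyanov set is $[-1,1]$.

## 6. Concluding Remarks

Theorem 3.1 applies to the smooth compositions of max-type functions discussed in [6, Sec. 5]. Let

$$\Phi_b(x)=g\Big(\max_j(f_{1j}(x)+b_{1j}),\dots,\max_j(f_{mj}(x)+b_{mj})\Big),$$

where $g$ and the finitely many $f_{ij}$ are merely $C^1$. For $b$ outside countably many Lipschitz hypersurfaces and for all $x$,

$$\partial\Phi_b(x)=\sum_{i=1}^m\frac{\partial g}{\partial u_i}\operatorname{co}\{\nabla f_{ij}(x)\mid j\text{ attains the }i\text{-th maximum}\}.$$

This is the sum of the subdifferential and the superdifferential given in [6]. No systems of linear inequalities have to be tested.

More generally, suppose that the shifted components of (3.1) are Demyanov regular. Then, for almost every shift, automatic differentiation with arbitrary choices from the generalized Jacobians of the components returns an element of $\partial\Phi_b(x)$ at every input. Likewise, for the shifts in Theorem 4.1, the criticality condition of d.c. programming, $\partial g(x)\cap\partial h(x-a)\ne\emptyset$, is equivalent to $0\in\partial f_a(x)$.

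In dimension four, the Demyanov difference remains a sharper test even after a random shift. With $\phi$ as in Theorem 4.2, the function

$$|x_4-\phi(x')|-|x_4-a_4|+x_4$$

has, for almost every $a$, a Clarke stationary point at which it is differentiable with gradient $e_4$.

The results make no assertion about one prescribed shift, and the exceptional set can be dense in an interval. For example, let $q_i$ enumerate the rationals in $[0,1]$ and take $g=h=\sum_i2^{-i}|\cdot-q_i|$. The sum rule then fails for every $a=q_i-q_j$, at $x=q_i$. If all data in (3.1) are semialgebraic, the set of shifts violating (3.2) is semialgebraic and meager, and so has dimension less than $N$. We have not determined for which components Theorem 3.2 holds for almost every shift.

## References

1. J. Bolte and E. Pauwels, Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning, *Math. Program.* **188** (2021) 19–51.
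2. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
3. V. F. Demyanov and A. M. Rubinov, *Constructive Nonsmooth Analysis*, Peter Lang, Frankfurt am Main, 1995.
4. D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* **26** (2016) 513–534.
5. M. K. Fort, Points of continuity of semi-continuous functions, *Publ. Math. Debrecen* **2** (1951) 100–102.
6. Y. Gao, New Lagrange multipliers rules for constrained quasidifferentiable optimization, *Vietnam J. Math.* **30** (2002) 55–69.
7. A. Griewank and A. Walther, First- and second-order optimality conditions for piecewise smooth objective functions, *Optim. Methods Softw.* **31** (2016) 904–930.
8. E. L. Grinberg, On the smoothness hypothesis in Sard's theorem, *Amer. Math. Monthly* **92** (1985) 733–734.
9. B. Jessen, J. Marcinkiewicz, and A. Zygmund, Note on the differentiability of multiple integrals, *Fund. Math.* **25** (1935) 217–234.
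10. W. Lee, S. Park, and A. Aiken, On the correctness of automatic differentiation for neural networks with machine-representable parameters, *Proc. 40th International Conference on Machine Learning*, 2023.
11. P. Michel and J.-P. Penot, Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes, *C. R. Acad. Sci. Paris* **298** (1984) 269–272.
12. D. Pavlica and L. Zajíček, Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$, *Indiana Univ. Math. J.* **55** (2006) 1195–1207.
13. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
14. A. M. Rubinov and I. S. Akhundov, Difference of compact sets in the sense of Demyanov and its application to non-smooth analysis, *Optimization* **23** (1992) 179–188.
15. S. Saks, *Theory of the Integral*, 2nd ed., Warsaw–Lwów, 1937.
16. R. Schneider, Convex bodies in exceptional relative positions, *J. London Math. Soc.* **60** (1999) 617–629.
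17. L. Tian and A. M.-C. So, Testing approximate stationarity concepts for piecewise affine functions, arXiv:2501.03224, 2025.
18. J. Warga, Fat homeomorphisms and unbounded derivate containers, *J. Math. Anal. Appl.* **81** (1981) 545–560.
19. L. Zajíček, On the differentiation of convex functions in finite and infinite dimensional spaces, *Czechoslovak Math. J.* **29** (1979) 340–348.
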